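\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand\RR{\mathbb{R}}
\newcommand\NN{\mathbb{N}}
\newcommand\EE{\mathbb{E}}
\newcommand\B{\mathcal{B}}
\newcommand\X{\mathcal{X}}
\newcommand\F{\mathfrak{F}}
\newcommand\C{\mathfrak{C}}
\newcommand\Sol{\mathcal{S}}
\newcommand\loss{\mathbb{L}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pair}[2]{\langle#1,#2\rangle}

\begin{document}

\title{Exact Conditions for the Convergence of Regularized Learning in Banach Spaces for Linear-functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines the linear-functional data for which pointwise convergence of the empirical risks forces regularized learning to converge in a Banach space with a predual space. Ye's convergence theorem assumes relatively compact inputs and yields a convergent subnet of approximate solutions. We replace compactness by a weaker linear condition: weakly Cauchy sequences of weighted means of the inputs converge in norm. For a class of nonconvex and non-Lipschitz losses, the whole sequence of approximate solutions then approaches the minimum-norm exact solutions, whenever the vanishing regularization parameters stay above a threshold. The condition is necessary, up to subsequences and equivalent norms. In particular, for classical losses, compactness can be weakened to boundedness if and only if the predual space has the Schur property. For well-specified models with persistent noise, we also characterize the admissible regularization parameters in terms of the inputs.
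\end{abstract}

\section{Introduction}

Regularized learning replaces an unknown expected risk $R$ by computable empirical risks $R_n$ and minimizes $R_n$ plus a small multiple of a regularization term. A minimal consistency requirement is that $R_n(f)\to R(f)$ for every $f$. This does not make the minimizers converge. Ye \cite[Section 7]{Ye} therefore asks for a supplementary condition that can be checked on the data and the losses without knowing $R$.

His main theorem \cite[Theorem 4.6]{Ye} provides one: the inputs are relatively compact in the predual space, and the losses are uniformly locally Lipschitz continuous. Some subnet of the approximate solutions then converges weakly* to a minimum-norm exact solution. Compactness is restrictive. For the Gaussian kernel on $\RR^d$, it excludes every unbounded set of sample points.

Other approaches assume more about the convergence or the sampling. Belenkin, Hartz, and Schuster \cite{BHS} derive $\Gamma$-convergence of Tikhonov functionals from locally uniform convergence of the forward operators. Dolecki, Salinetti, and Wets \cite{DSW} link pointwise and epigraphical convergence through equi-semicontinuity of the functionals themselves. Borwein and Vanderwerff \cite{BV} compare modes of convergence of convex functions through the geometry of the space. The consistency theorems of Combettes, Salzo, and Villa \cite{CSV} in reflexive spaces, and the recent rates of Joseph and Rajan \cite{JR} in nonreflexive spaces, concern convex losses and independent, identically distributed samples.

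In this article, we identify the exact condition on bounded deterministic inputs. It is Condition (S) of Section \ref{sec:data}, and it involves only linear statistics of the inputs. Theorem \ref{Thm:Unif} shows that under (S), pointwise convergence of the nonlinear risks is automatically uniform on balls. Theorem \ref{Thm:Conv} deduces the convergence of the approximate solutions and contains \cite[Theorem 4.6]{Ye} as a special case. Theorems \ref{Thm:Nec} and \ref{Thm:Sets} are the converses. Theorem \ref{Thm:Noise} treats the choice of the regularization parameter, raised in \cite[Remark 6.2]{Ye}, for models with independent noise. All proofs are given in Section \ref{sec:proofs}. Section \ref{sec:examples} gives applications to kernel methods, Lipschitz learning, and collocation on unbounded domains.

\begin{remark}
The argument in \cite{Ye} obtains weak* equicontinuity of $(R_n)$ from the hypotheses on data and losses, and then applies the Arzel\`a--Ascoli theorem. Our hypotheses on data and losses do not imply this equicontinuity, as $R_n(f)=|f_n|$ on $\ell_\infty$ shows. It has to be extracted from the pointwise convergence, and Proposition \ref{Pro:Interp} is the tool for doing so. Thus Theorem \ref{Thm:Unif} is a nonlinear version of Schur's theorem on $\ell_1$. The nearest results known to us are Lust's theorem that injective tensor products preserve the Schur property \cite{Lust} (see also \cite{BR}), which covers polynomial risks of fixed degree, and the linear Schur-type theorems for measures in \cite{Pachl,HSWZ}.
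\end{remark}

\section{Notations and Preliminaries}

\subsection{Banach Spaces and Predual Spaces}

Let $\B$ be a real Banach space with a predual space $\B_*\subseteq\B^*$. The norms of $\B$ and $\B^*$ are $\norm{\cdot}$ and $\norm{\cdot}_*$, and $B_\B$ is the closed unit ball. For a nonempty compact set $\C\subseteq\B_*$, let
\[
\C^\circ:=\{g\in\B:|\pair{g}{x}|\le1\text{ for all }x\in\C\}.
\]
A sequence $(z_n)\subseteq\B_*$ is \emph{weakly Cauchy} if $\pair{f}{z_n}$ converges for every $f\in\B$. The space $\B_*$ has the \emph{Schur property} if its weakly null sequences are norm null. The basic example is $\ell_1$.

\subsection{Weighted Means of Linear-functional Data}\label{sec:data}

The $n$th step uses inputs $\xi^*_{n1},\ldots,\xi^*_{nN_n}\in\B_*$. Throughout, we assume that $\norm{\xi^*_{nk}}_*\le\varrho$ for some $\varrho>0$. Let $\F_{\mathcal D}$ be the set of all inputs and let $\X$ be its closed linear span, which is separable. We fix \emph{weights} $w_{nk}\ge0$ with $\sum_kw_{nk}\le1$, typically $w_{nk}=1/N_n$.

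Let $A\subseteq\NN$ be infinite. A \emph{sequence of weighted means} is a sequence
\[
z_n=\sum_kw_{nk}c_{nk}\xi^*_{nk},\qquad n\in A,
\]
whose real coefficients are uniformly integrable, that is,
\begin{equation}\label{eq:UI}
\lim_{M\to\infty}\ \sup_{n\in A}\sum_{k:|c_{nk}|>M}w_{nk}|c_{nk}|=0.
\end{equation}
Our condition on the inputs is the following.
\begin{itemize}
\item[(S)] Every weakly Cauchy sequence of weighted means converges in norm.
\end{itemize}

\begin{lemma}\label{Lm:S}
Condition (S) holds in each of the following cases.
\begin{itemize}
\item[(a)] For every $\epsilon>0$, there is a compact set $\C\subseteq\B_*$ such that $\sum_{k:\xi^*_{nk}\notin\C}w_{nk}\le\epsilon$ for all $n$.
\item[(b)] Every weakly null sequence in the absolutely convex hull of $\F_{\mathcal D}$ is norm null. This is automatic if $\B_*$ has the Schur property.
\end{itemize}
\end{lemma}

\subsection{Conditions on Loss Functions}

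A \emph{multi-loss function} is here a continuous function $\loss_n:\RR^{N_n}\to[0,\infty)$. Its dependence on the inputs and outputs is suppressed in the notation. The empirical risk
\[
R_n(f):=\loss_n\big(\pair{f}{\xi^*_{n1}},\ldots,\pair{f}{\xi^*_{nN_n}}\big)
\]
is weakly* continuous. The multi-loss functions are \emph{uniformly locally Lipschitz} if for each $\theta>0$ there is a $C_\theta>0$ such that every $\loss_n$ is $C_\theta$-Lipschitz on $[-\theta,\theta]^{N_n}$ for the maximum norm. Ye's supplementary condition is the following.
\begin{itemize}
\item[(II)] $\F_{\mathcal D}$ is relatively compact, and $(\loss_n)$ is uniformly locally Lipschitz.
\end{itemize}
We call the losses \emph{classical} if $\loss_n(t)=\sum_kw_{nk}L_{nk}(t_k)$, where the family of functions $L_{nk}:\RR\to[0,\infty)$ is equicontinuous at each point of $\RR$. No convexity or growth condition is imposed. The next condition covers both settings.
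\begin{itemize}
\item[(L)] For all $r,\epsilon>0$, there are a nonempty compact set $\C\subseteq\X$ and a continuous function $\Theta:\RR\to[0,\infty)$ with $\Theta(0)=0$ such that
\[
|R_n(f+g)-R_n(f)|\le\epsilon+\sum_kw_{nk}\Theta\big(\pair{g}{\xi^*_{nk}}\big)
\]
for all $n$, all $f\in rB_\B$, and all $g\in\C^\circ$.
\end{itemize}

\begin{lemma}\label{Lm:L}
Condition (L) holds in each of the following cases.
\begin{itemize}
\item[(a)] Condition (II) holds.
\item[(b)] The losses are classical.
\item[(c)] $|\loss_n(t)-\loss_n(t')|\le\sum_kw_{nk}|c_{nk}||t_k-t'_k|$ for all $n,t,t'$, where $(c_{nk})$ satisfies Equation \eqref{eq:UI}.
\end{itemize}
\end{lemma}

By Lemmas \ref{Lm:S} (a) and \ref{Lm:L} (a), Condition (II) implies both (S) and (L), whatever the weights.

\begin{remark}
Unbounded data can often be normalized. Let $R_n(f)=N_n^{-1}\sum_k|\pair{f}{\xi^*_{nk}}-y_{nk}|^p$ with $p>0$, and put $s_{nk}:=1+\norm{\xi^*_{nk}}_*+|y_{nk}|$. If $D:=\sup_nN_n^{-1}\sum_ks_{nk}^p$ is finite, then $R_n$ comes from classical losses with the bounded inputs $\xi^*_{nk}/s_{nk}$ and the weights $s_{nk}^p/(DN_n)$.
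\end{remark}

\section{Regularized Learning in Banach Spaces}

Let $R:\B\to[0,\infty)$ be an expected risk function. As in \cite{Ye}, its only link with the data is the following.
\begin{itemize}
\item[(I)] $R_n(f)\to R(f)$ for every $f\in\B$.
\end{itemize}
Let $\Sol^0$ be the set of minimizers of $R$, and put
\[
r_0:=\inf\{\norm{f}:f\in\Sol^0\},\qquad\Sol^\dagger:=\{f\in\Sol^0:\norm{f}=r_0\},
\]
where $\inf\emptyset=\infty$. Let $\Phi:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing, and unbounded. For $\lambda>0$, an \emph{approximate solution} $f_n^\lambda$ is an arbitrary minimizer of
\[
R_n(f)+\lambda\Phi(\norm{f}),\qquad f\in\B.
\]
It exists by the Banach--Alaoglu theorem. If $h$ minimizes $R_n$, then comparison with $h$ gives
\begin{equation}\label{eq:compare}
\norm{f_n^\lambda}\le\norm{h},\qquad R_n(f_n^\lambda)\le R_n(h)+\lambda\Phi(\norm{h}).
\end{equation}
Theorem 4.6 of \cite{Ye} states that (I), (II), and $\Sol^0\neq\emptyset$ imply the following property.
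\begin{itemize}
\item[(C)] The net $(f_n^\lambda)$, directed by $n\to\infty$ and $\lambda\to0$, has a bounded subnet that converges weakly* to some $f^0\in\Sol^\dagger$, with $R(f_n^\lambda)\to R(f^0)$ and $\norm{f_n^\lambda}\to\norm{f^0}$ along the subnet.
\end{itemize}

Our main tool says that a single element of $\B$ can imitate a whole sequence on some steps and imitate zero on others. A \emph{gauge} is an even $C^2$ function $\Theta:\RR\to[0,\infty)$ with $\Theta(0)=0$ and $\Theta''\ge1$.

\begin{proposition}\label{Pro:Interp}
Suppose that (S) holds. Let $A\subseteq\NN$ be infinite, and let $(h_n)_{n\in A}$ be a bounded sequence in $\B$ with $\pair{h_n}{x}\to0$ for all $x\in\X$. Let $\Theta$ be a gauge, let $\C\subseteq\X$ be nonempty and compact, and let $\epsilon>0$. Then there is a $g\in\C^\circ$ such that
\[
\sum_kw_{nk}\Theta\big(\pair{h_n-g}{\xi^*_{nk}}\big)<\epsilon\quad\text{for infinitely many }n\in A,
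\]
and
\[
\sum_kw_{mk}\Theta\big(\pair{g}{\xi^*_{mk}}\big)<\epsilon\quad\text{for infinitely many }m\in A.
\]
\end{proposition}

No bound on $\norm{g}$ is asserted. This is why we allow gauges of arbitrary growth.

\section{Theorems of Regularized Learning}

\subsection{Convergence Theorems}

\begin{theorem}\label{Thm:Unif}
Suppose that (I), (S), and (L) hold. Then for every $r>0$, the risk $R$ is weakly* continuous on $rB_\B$, and
\[
e_n(r):=\sup_{f\in rB_\B}|R_n(f)-R(f)|\to0.
\]
\end{theorem}

Under these hypotheses, let $a:=1+\sup_nR_n(0)$ and define
\[
r(\lambda):=\Phi^{-1}\big(\Phi(0)+a/\lambda\big),\qquad
\underline\lambda_n:=\inf\big\{\lambda>0:e_n(r(\lambda))\le\lambda^2\big\}.
\]

\begin{theorem}\label{Thm:Conv}
Suppose that (I), (S), and (L) hold. Then $\underline\lambda_n\to0$. For every sequence $\lambda_n\to0$ with $\lambda_n>\underline\lambda_n$, and every choice of approximate solutions,
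\[
\text{(i) }R\big(f_n^{\lambda_n}\big)\to\inf_\B R,\qquad
\text{(ii) }\norm{f_n^{\lambda_n}}\to r_0.
\]
If $\Sol^0\ne\emptyset$, then moreover $R(f_n^{\lambda_n})-\inf_\B R=o(\lambda_n)$, and
\[
\text{(iii) every weak* cluster point of }\big(f_n^{\lambda_n}\big)\text{ lies in }\Sol^\dagger.
\]
In that case (C) holds. If $\Sol^\dagger=\{f^0\}$, the whole sequence converges weakly* to $f^0$.
\end{theorem}

\subsection{Converse Theorems}

Conditions (I), (II), (S), and (L) all survive the passage to a subsequence of steps and to an equivalent norm on $\B_*$. The next theorem shows that (S) is the weakest condition on the weighted inputs that has these two invariances and guarantees (C) for all solvable problems satisfying (I) and (L).

\begin{theorem}\label{Thm:Nec}
Suppose that (S) fails. Then there are a subsequence of steps, convex and uniformly Lipschitz multi-loss functions on these steps, and an equivalent norm on $\B_*$, with the following properties. Conditions (I) and (L) hold and $\Sol^0\ne\emptyset$, but (C) fails for the dual norm, for every $\Phi$ and every choice of approximate solutions.
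\end{theorem}

When the inputs may vary over a prescribed set, no renorming is needed.

\begin{theorem}\label{Thm:Sets}
Consider the problems that satisfy (I) and $\Sol^0\ne\emptyset$.
\begin{itemize}
\item[(a)] Property (C) holds for all such problems with bounded inputs and classical losses if and only if $\B_*$ has the Schur property.
\item[(b)] Let $\F\subseteq\B_*$ be bounded. Property (C) holds for all such problems with inputs in $\F$ and uniformly locally Lipschitz multi-loss functions if and only if $\F$ is relatively compact.
\end{itemize}
\end{theorem}

Part (b) explains the role of (L). Outside compact sets, Lipschitz continuity for the maximum norm is insufficient, even when $\B_*=\ell_1$.

\subsection{Selection of Regularization Parameters}

\begin{remark}\label{Rm:veto}
The threshold $\underline\lambda_n$ depends on $R$. An argument in the style of Bakushinskii's veto \cite{Bak} shows that such dependence is unavoidable, even under (I) and (II). Let $\B=\RR$ and $R_n(f)=|a_nf-1|$, where $(a_n)$ converges. Suppose that a rule computes $f_n$ from $R_1,\ldots,R_n$ and always converges to the minimum-norm solution. For $j=1,2,\ldots$, keep $a_n=1/j$ until $f_n>j-1$, which must happen eventually. Then $a_n\to0$ and the minimum-norm solution is $0$, but $(f_n)$ is unbounded.
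\end{remark}

For well-specified models with independent noise, an exact and computable criterion exists. Let $\sum_kw_{nk}=1$. A \emph{noisy model} has risks
\[
R_n(f)=\sum_kw_{nk}L_{nk}\big(y_{nk},\pair{f}{\xi^*_{nk}}\big)
\]
with the following properties.
\begin{itemize}
\item For each $n$, the outputs $y_{n1},\ldots,y_{nN_n}$ are independent random elements.
\item The losses $L_{nk}(y,t)\ge0$ are measurable in $y$ and $\kappa$-Lipschitz in $t$ for a common $\kappa$, and $\EE L_{nk}(y_{nk},0)<\infty$.
\item The means $\bar R_n:=\EE R_n$ converge pointwise to $R$, and some $f^0\in\Sol^\dagger$ minimizes every $\bar R_n$.
\end{itemize}
With independent uniform signs $\sigma_k$, put
\[
\rho_n:=\EE\Big\lVert\sum_kw_{nk}\sigma_k\xi^*_{nk}\Big\rVert_*.
\]

\begin{theorem}\label{Thm:Noise}
Suppose that (S) holds and $\Phi(r)=r^q$ with $q>1$. For a positive null sequence $(\lambda_n)$, the following are equivalent.
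\begin{itemize}
\item[(a)] $\rho_n/\lambda_n\to0$.
\item[(b)] For every noisy model and every choice of approximate solutions, $R(f_n^{\lambda_n})\to\inf_\B R$ and $\norm{f_n^{\lambda_n}}\to r_0$ in outer probability.
\end{itemize}
\end{theorem}

Thus the choice $\lambda_n=\sqrt{\rho_n}+1/n$, which uses only the weighted inputs, satisfies (b) whenever any null sequence does. In contrast with \cite[Theorem 4.8]{Ye}, neither $R(f^0)=0$ nor uniqueness of the exact solution is required.

\section{Proofs of Theorems}\label{sec:proofs}

We start with the preliminary lemmas.

\begin{proof}[\bf Proof of Lemma \ref{Lm:S}]
Let $(z_n)$ be a weakly Cauchy sequence of weighted means.

(a) Given $\eta>0$, choose $M>0$ such that the supremum in Equation \eqref{eq:UI} is at most $\eta$. Then choose $\C$ for $\epsilon=\eta/M$. Each $z_n$ lies within $2\varrho\eta$ of the closed absolutely convex hull of $M\C\cup\{0\}$, which is compact. Hence $(z_n)$ is relatively compact. Being weakly Cauchy, it has only one norm cluster point, so it converges.

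(b) By Equation \eqref{eq:UI}, all differences $z_n-z_m$ lie in a fixed multiple of the absolutely convex hull of $\F_{\mathcal D}$. If $n_j,m_j\to\infty$, then $z_{n_j}-z_{m_j}$ is weakly null, hence norm null. Thus $(z_n)$ is a Cauchy sequence.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{Lm:L}]
(a) Let $\theta:=r\varrho+1$ and $\delta:=\min\{1,\epsilon/C_\theta\}$. Take $\C:=\delta^{-1}\overline{\F_{\mathcal D}}$ and $\Theta:=0$.

(b) Let $\omega(s)$ be the supremum of $|L_{nk}(t+u)-L_{nk}(t)|$ over all $n,k$, $|t|\le r\varrho$, and $|u|\le s$. The family is uniformly equicontinuous on compact intervals. Hence $\omega$ is finite and nondecreasing, and $\omega(0+)=0$. Take $\C:=\{0\}$ and $\Theta(u):=\int_1^2\omega(s|u|)\,\mathrm ds$. This function is continuous, vanishes at $0$, and dominates $\omega(|u|)$.

(c) Choose positive $M_j\uparrow\infty$ such that the supremum in Equation \eqref{eq:UI} is at most $2^{-j}$ at $M_j$. Put $\Psi(s):=\sum_{j\ge1}(s-M_j)_+$. Then $\Psi(s)/s\to\infty$ and $\sum_kw_{nk}\Psi(|c_{nk}|)\le1$. The function $\Theta(u):=\sup_{s\ge0}(s|u|-\epsilon\Psi(s))$ is finite, nonnegative, and convex, with $\Theta(0)=0$. Since $|c||u|\le\epsilon\Psi(|c|)+\Theta(u)$, Condition (L) holds with $\C:=\{0\}$.
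\end{proof}

\begin{lemma}\label{Lm:gauge}
In Condition (L), the function $\Theta$ can be taken to be a gauge.
\end{lemma}
\begin{proof}
Let $\Theta_0$ be given by (L) for $\epsilon/2$, and choose $\delta>0$ with $\Theta_0\le\epsilon/2$ on $[-\delta,\delta]$. Put
\[
\varphi(s):=1+8\delta^{-2}\max_{|t|\le2s}\Theta_0(t),\qquad
\Theta(u):=\int_0^{|u|}(|u|-s)\varphi(s)\,\mathrm ds.
\]
Then $\Theta$ is a gauge. For $|u|\ge\delta$, we have $\Theta(u)\ge\varphi(|u|/2)u^2/8\ge\Theta_0(u)$. Hence $\Theta_0\le\epsilon/2+\Theta$ on $\RR$.
\end{proof}

\subsection{Proof of Proposition \ref{Pro:Interp}}

Choose $b>0$ with $|\pair{h_n}{\xi^*_{nk}}|\le b$ for all $n\in A$ and all $k$, and let $C:=2b\Theta'(2b)$. For $n,m\in A$ and $g\in\B$, put
\[
E_n(g):=\sum_kw_{nk}\Theta\big(\pair{h_n-g}{\xi^*_{nk}}\big),\qquad
F_m(g):=\sum_kw_{mk}\Theta\big(\pair{g}{\xi^*_{mk}}\big),
\]
\[
H_{nm}:=E_n+F_m,\qquad|g|_n:=\Big(\sum_kw_{nk}\pair{g}{\xi^*_{nk}}^2\Big)^{1/2}.
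\]
The functions $H_{nm}$ are convex and differentiable. On each bounded set they have a common Lipschitz constant. Our plan is to minimize them nearly optimally along subsequences, and to show that the resulting gradients contain a weakly Cauchy sequence of weighted means.

Let $Q\subseteq\B$ be a norm compact convex set containing $0$, and let $\hat g$ minimize $H_{nm}$ over $Q$. Put $u_k:=\pair{h_n-\hat g}{\xi^*_{nk}}$, $v_k:=-\pair{\hat g}{\xi^*_{mk}}$, and
\[
z:=\sum_kw_{nk}\Theta'(u_k)\xi^*_{nk},\qquad
z':=\sum_kw_{mk}\Theta'(v_k)\xi^*_{mk}.
\]
We call $(\hat g,z,z')$ an \emph{optimal triple} for $(n,m,Q)$. We also use the nondecreasing function
\[
\psi(s):=\varrho\inf_{M>0}\Big(\frac{2C}{M}+s\max_{|t|\le M}\Theta''(t)\Big),
\]
which satisfies $\psi(0+)=0$. Neither $C$ nor $\psi$ depends on $Q$.

\begin{lemma}\label{Lm:triple}
Optimal triples have the following properties.
\begin{itemize}
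\item[(a)] $\min_QH_{nm}\le\pair{h_n}{z}$, and $\pair{g}{z+z'}\le C$ for all $g\in Q$.
\item[(b)] For all $M>0$, both $\sum_{k:|u_k|>M}w_{nk}|\Theta'(u_k)|$ and $\sum_{k:|v_k|>M}w_{mk}|\Theta'(v_k)|$ are at most $C/M$.
\item[(c)] $|g-\hat g|_n^2+|g-\hat g|_m^2\le2\big(H_{nm}(g)-\min_QH_{nm}\big)$ for all $g\in Q$.
\item[(d)] Let $(\hat g_1,z_1,z_1')$ and $(\hat g_2,z_2,z_2')$ be optimal triples, possibly for different sets $Q$. If they share the index $n$, then $\norm{z_1-z_2}_*\le\psi(|\hat g_1-\hat g_2|_n)$. If they share the index $m$, then $\norm{z_1'-z_2'}_*\le\psi(|\hat g_1-\hat g_2|_m)$.
\end{itemize}
\end{lemma}
\begin{proof}
The derivative of $H_{nm}$ at $\hat g$ is $-(z+z')$. Hence
\begin{equation}\label{eq:opt}
\pair{g-\hat g}{z+z'}\le0\quad\text{for all }g\in Q.
\end{equation}
Let
\[
P:=\sum_kw_{nk}u_k\Theta'(u_k)+\sum_kw_{mk}v_k\Theta'(v_k)=\pair{h_n}{z}-\pair{\hat g}{z+z'}.
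\]
Since $0\le\Theta(t)\le t\Theta'(t)$, every term of $P$ is nonnegative and $H_{nm}(\hat g)\le P$. By Equation \eqref{eq:opt},
\begin{equation}\label{eq:P}
P+\pair{g}{z+z'}\le\pair{h_n}{z}\quad\text{for all }g\in Q.
\end{equation}
Taking $g=0$ gives $P\le\pair{h_n}{z}$. Splitting the sum at $|u_k|=2b$, we obtain
\[
\pair{h_n}{z}\le b\sum_kw_{nk}|\Theta'(u_k)|\le b\Theta'(2b)+\frac P2\le\frac C2+\frac{\pair{h_n}{z}}2.
\]
Thus $P\le\pair{h_n}{z}\le C$. Together with Equation \eqref{eq:P}, this proves (a). Both sums in (b) are at most $P/M$, so (b) holds. Part (c) follows from Taylor's formula, $\Theta''\ge1$, and Equation \eqref{eq:opt}.

For (d), replace each $u_k$ in the definitions of $z_1$ and $z_2$ by its nearest point in $[-M,M]$. By (b), this moves each vector by at most $\varrho C/M$. By the mean value theorem and the Cauchy--Schwarz inequality, the two modified vectors differ by at most $\varrho|\hat g_1-\hat g_2|_n\max_{|t|\le M}\Theta''(t)$. Now take the infimum over $M$. The same argument with $v_k$ applies to $z_1'$ and $z_2'$.
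\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{Pro:Interp}]
For infinite sets $I,J\subseteq A$, let
\[
\gamma(I,J):=\inf_{g\in\C^\circ}\Big(\liminf_{n\in I}E_n(g)+\liminf_{m\in J}F_m(g)\Big)\in[0,\Theta(b)].
\]
It suffices to prove that $\gamma(A,A)=0$. The value $\gamma(I,J)$ does not decrease when $I$ and $J$ shrink. For every nonempty norm compact $Q\subseteq\C^\circ$, approximation by finite subsets of $Q$ and the common Lipschitz bound give
\begin{equation}\label{eq:compact}
\liminf_{n\in I,\,m\in J}\ \min_QH_{nm}\ge\gamma(I,J).
\end{equation}
Here and below, the two indices of a double limit tend to infinity independently.

\emph{Step 1: Selection of subsequences.} This step adapts the construction of regular sequences by Goebel and Lim in metric fixed point theory; see \cite{GK}.

Let $I_0=J_0:=A$. Given $I_{i-1}$ and $J_{i-1}$, put $\gamma_i:=\gamma(I_{i-1},J_{i-1})$. Choose $g_i\in\C^\circ$ and infinite sets $I_i\subseteq I_{i-1}$, $J_i\subseteq J_{i-1}$ such that
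\[
H_{nm}(g_i)\le\gamma_i+1/i\quad\text{for all }(n,m)\in I_i\times J_i.
\]
Let $Q_i$ be the convex hull of $0,g_1,\ldots,g_i$. By Equation \eqref{eq:compact}, after deleting finitely many elements of $I_i$ and $J_i$, we also have $\min_{Q_i}H_{nm}\ge\gamma_i-1/i$ on $I_i\times J_i$.

The numbers $\gamma_i$ are nondecreasing, with a finite limit $\gamma\ge\gamma(A,A)$. Choose strictly increasing sequences $n_j\in I_j$ and $m_j\in J_j$. Then
\begin{align}
H_{n_jm_l}(g_i)&\le\gamma+1/i\quad\text{for }j,l\ge i,\label{eq:up}\\
\liminf_j\min_{Q_j}H_{n_jm_j}&\ge\gamma,\label{eq:diag}\\
\liminf_{j,l}\min_QH_{n_jm_l}&\ge\gamma\quad\text{for every nonempty norm compact }Q\subseteq\C^\circ.\label{eq:low}
\end{align}
The last inequality is Equation \eqref{eq:compact} applied to each pair $(I_i,J_i)$. Let $(\hat g_j,z_j,z'_j)$ be an optimal triple for $(n_j,m_j,Q_j)$.

\emph{Step 2: We claim that}
\begin{equation}\label{eq:key}
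\limsup_{j,l}|\pair{g}{z_j+z'_l}|\le C\quad\text{for all }g\in\C^\circ.
\end{equation}
Fix $g\in\C^\circ$ and $i\in\NN$. Let $Q$ be the convex hull of $g$, $-g$, and $g_i$, so that $0\in Q\subseteq\C^\circ$. Let $(\hat g_{jl},z_{jl},z'_{jl})$ be an optimal triple for $(n_j,m_l,Q)$. Lemma \ref{Lm:triple} (a), applied to $\pm g$, gives
\[
|\pair{g}{z_{jl}+z'_{jl}}|\le C.
\]
For large $j$ and $l$, the element $g_i$ is feasible for each of the three problems $(n_j,m_l,Q)$, $(n_j,m_j,Q_j)$, and $(n_l,m_l,Q_l)$. By Equations \eqref{eq:up}--\eqref{eq:low}, its value in each problem exceeds the minimum by at most $2/i$. Lemma \ref{Lm:triple} (c) therefore bounds each of
\[
|g_i-\hat g_{jl}|_{n_j},\quad|g_i-\hat g_{jl}|_{m_l},\quad|g_i-\hat g_j|_{n_j},\quad|g_i-\hat g_l|_{m_l}
\]
by $2/\sqrt i$. By Lemma \ref{Lm:triple} (d), both $\norm{z_j-z_{jl}}_*$ and $\norm{z'_l-z'_{jl}}_*$ are at most $\psi(4/\sqrt i)$. The left side of Equation \eqref{eq:key} is thus at most $C+2\norm{g}\psi(4/\sqrt i)$. Letting $i\to\infty$ proves the claim.

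\emph{Step 3: A weakly Cauchy subsequence.} Since $|\Theta'(u)|>\Theta'(M)$ exactly when $|u|>M$, Lemma \ref{Lm:triple} (b) shows that $(z_j)$ is a sequence of weighted means on the steps $n_j$. In particular, it is bounded. Consider the seminorms
\[
\operatorname{osc}(g):=\limsup_{j,j'}|\pair{g}{z_j-z_{j'}}|,\qquad p(g):=\max_{x\in\C}|\pair{g}{x}|.
\]
Write $z_j-z_{j'}=(z_j+z'_l)-(z_{j'}+z'_l)$ with $l$ large. Equation \eqref{eq:key} gives $\operatorname{osc}\le2C$ on $\C^\circ$. By homogeneity, $\operatorname{osc}\le2Cp$ on $\B$, and this bound persists along subsequences.

The seminormed space $(\B,p)$ is separable, because restriction maps it isometrically into the continuous functions on the compact metric space $\C$. By a diagonal argument, we pass to a subsequence along which $\pair{g}{z_j}$ converges for all $g$ in a countable $p$-dense set. For this subsequence, $\operatorname{osc}$ vanishes on that set, and hence on $\B$. Thus the subsequence is weakly Cauchy.

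\emph{Step 4: Conclusion.} By (S), the subsequence converges in norm to an element of $\X$. Since $(h_n)$ is bounded and tends to zero pointwise on $\X$, we have $\pair{h_{n_j}}{z_j}\to0$ along it. Equation \eqref{eq:diag} and Lemma \ref{Lm:triple} (a) now give $\gamma\le0$. Therefore $\gamma(A,A)=0$.
\end{proof}

\subsection{Proofs of Convergence Theorems}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Unif}]
Equip $rB_\B$ with the topology $\tau$ of pointwise convergence on $\X$. It is coarser than the weak* topology, hence compact. It is pseudometrizable because $\X$ is separable. We first show that for every infinite $A\subseteq\NN$,
\begin{equation}\label{eq:cont}
f_n\xrightarrow{\tau}f\text{ in }rB_\B\text{ along }A\quad\Longrightarrow\quad R_n(f_n)\to R(f)\text{ along }A.
\end{equation}
Otherwise, after shrinking $A$, there is an $\epsilon>0$ with $|R_n(f_n)-R(f)|\ge5\epsilon$ for all $n\in A$. By Lemma \ref{Lm:gauge}, we can take a compact set $\C$ and a gauge $\Theta$ satisfying (L) for $r$ and $\epsilon$. Apply Proposition \ref{Pro:Interp} to $h_n:=f_n-f$ and the compact set $2\C$. This gives an element $g\in\frac12\C^\circ$.

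The bounded sequence $(h_n)$ tends to zero uniformly on $\C$. Hence $g-h_n\in\C^\circ$ for large $n$. Since $f+g=f_n+(g-h_n)$, Condition (L) yields
\[
|R_n(f+g)-R_n(f_n)|\le2\epsilon,\qquad|R_m(f+g)-R_m(f)|\le2\epsilon,
\]
for infinitely many $n\in A$ and infinitely many $m\in A$, respectively. By (I), the second inequality gives $|R(f+g)-R(f)|\le2\epsilon$. The first then gives $\liminf_{n\in A}|R_n(f_n)-R(f)|\le4\epsilon$, a contradiction. This proves \eqref{eq:cont}.

Let $f_j\to f$ in $(rB_\B,\tau)$. By (I), there are strictly increasing $n_j$ with $|R_{n_j}(f_j)-R(f_j)|<1/j$. Then \eqref{eq:cont} gives $R(f_j)\to R(f)$. Thus $R$ is $\tau$-continuous, and hence weakly* continuous, on $rB_\B$.

Finally, suppose that $e_n(r)\not\to0$. Then there are strictly increasing $n_j$ and elements $f_j\in rB_\B$ with $\inf_j|R_{n_j}(f_j)-R(f_j)|>0$. A $\tau$-convergent subsequence of $(f_j)$ contradicts \eqref{eq:cont} and the continuity of $R$.
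\end{proof}

The passage from Theorem \ref{Thm:Unif} to Theorem \ref{Thm:Conv} is the usual selection argument of Tikhonov regularization; compare \cite{Attouch}.

\begin{lemma}\label{Lm:min}
Let $R$ be weakly* continuous on balls, and let $R(f_n)\to\inf_\B R$. Then $\liminf_n\norm{f_n}\ge r_0$. If also $\limsup_n\norm{f_n}\le r_0<\infty$, then all weak* cluster points of $(f_n)$ lie in $\Sol^\dagger$.
\end{lemma}
\begin{proof}
A subsequence contained in $rB_\B$ has weak* cluster points, and all of them lie in $\Sol^0\cap rB_\B$. This is impossible for $r<r_0$, which proves the first assertion. Letting $r\downarrow r_0$ proves the second.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Conv}]
The quantity $e_n(r(\lambda))$ is finite and nonincreasing in $\lambda$. Hence $\underline\lambda_n$ is finite, and $e_n(r(\lambda))\le\lambda^2$ for all $\lambda>\underline\lambda_n$. By Theorem \ref{Thm:Unif}, each fixed $\lambda>0$ satisfies this inequality for large $n$. Thus $\underline\lambda_n\to0$.

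Write $f_n:=f_n^{\lambda_n}$. Comparison with $0$ gives $\norm{f_n}\le r(\lambda_n)$. Since $r(\lambda_n)\to\infty$, any fixed $f\in\B$ lies in the same ball for large $n$. The minimality of $f_n$ then yields
\begin{equation}\label{eq:basic}
R(f_n)+\lambda_n\Phi(\norm{f_n})\le R(f)+\lambda_n\Phi(\norm{f})+2\lambda_n^2.
\end{equation}
This proves (i). For $f\in\Sol^0$, it gives $\Phi(\norm{f_n})\le\Phi(\norm{f})+2\lambda_n$. Hence $\limsup_n\norm{f_n}\le r_0$, which is trivial when $\Sol^0=\emptyset$. Lemma \ref{Lm:min} now proves (ii) and (iii).

If $\Sol^0\ne\emptyset$, then $(f_n)$ is bounded, so $\Sol^\dagger\neq\emptyset$ by (iii). Taking $f\in\Sol^\dagger$ in Equation \eqref{eq:basic} and using (ii), we obtain $R(f_n)-\inf_\B R=o(\lambda_n)$. The last assertions follow from the Banach--Alaoglu theorem. For (C), use the decreasing sequence $\lambda_n:=1/n+\sup_{m\ge n}\underline\lambda_m$.
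\end{proof}

\subsection{Proofs of Converse Theorems}

\begin{lemma}\label{Lm:noncompact}
Let $\mathfrak G\subseteq\B_*$ be bounded and not relatively compact. There is a $\delta>0$ with the following property. For every finite-dimensional subspace $E\subseteq\B^*$, infinitely many $x\in\mathfrak G$ admit an $h\in\B$ that annihilates $E$ and satisfies $\pair{h}{x}=1$ and $\norm{h}\le1/\delta$.
\end{lemma}
\begin{proof}
Suppose that for each $\delta>0$, all but finitely many points of $\mathfrak G$ lie within $\delta$ of some finite-dimensional subspace. Then $\mathfrak G$ is totally bounded, contrary to the assumption. Hence there is a $\delta>0$ such that, for every $E$, infinitely many $x\in\mathfrak G$ satisfy $\operatorname{dist}(x,E)>\delta$. Since $E$ is finite-dimensional, this distance equals the norm of $x$ on the annihilator of $E$ in $\B$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Nec}]
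Let $z_n=\sum_kw_{nk}c_{nk}\xi^*_{nk}$, $n\in A$, be a weakly Cauchy sequence of weighted means that does not converge in norm. It is bounded and not relatively compact. Let $z\in\B^*$ be its pointwise limit on $\B$. Define
\[
\loss_n(t):=\Big|\sum_kw_{nk}c_{nk}t_k-1\Big|.
\]
These functions are convex and uniformly Lipschitz for the maximum norm. Condition (L) holds by Lemma \ref{Lm:L} (c). Since $R_n(f)=|\pair{f}{z_n}-1|$, Condition (I) holds with $R(f)=|\pair{f}{z}-1|$. This function has minimizers.

Let $(x_i)$ be dense in $\X$. Lemma \ref{Lm:noncompact} gives strictly increasing $n_j\in A$ and a bounded sequence $(h_j)\subseteq\B$ such that $\pair{h_j}{z_{n_j}}=1$ and $h_j$ annihilates $z,x_1,\ldots,x_j$. Thus $h_j\to0$ pointwise on $\X$. We retain the steps $n_j$, fix $M>\norm{z}_*$, and put
\[
\norm{x}'_*:=\max\Big\{\norm{x}_*,\ M\sup_j|\pair{h_j}{x}|\Big\},\qquad x\in\B_*.
\]
This is an equivalent norm. We regularize with its dual norm $\norm{\cdot}'$. Since $R_{n_j}(h_j)=0$ and $\norm{h_j}'\le1/M$, Equation \eqref{eq:compare} gives
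\begin{equation}\label{eq:small}
\norm{f_{n_j}^\lambda}'\le1/M,\qquad|\pair{f_{n_j}^\lambda}{z_{n_j}}-1|\le\lambda\Phi(1/M).
\end{equation}

If $z=0$, then $R\equiv1$ and $r_0=0$. The second inequality in \eqref{eq:small} keeps $\norm{f_{n_j}^\lambda}'$ bounded away from zero for small $\lambda$, uniformly in $j$. Hence (C) fails.

Now let $z\ne0$ and $f\in\Sol^0$, so that $\pair{f}{z}=1$. The map $x\mapsto\big(x,(M\pair{h_j}{x})_j\big)$ embeds $(\X,\norm{\cdot}'_*)$ isometrically into $\B_*\oplus_\infty c_0$. By the Hahn--Banach theorem, there are $\tilde f\in\B$ and $(a_j)\in\ell_1$ with
\[
f=\tilde f+M\sum_ja_jh_j\ \text{ on }\X,\qquad\norm{\tilde f}+\sum_j|a_j|\le\norm{f}'.
\]
The value of $z$ at an element of $\B$ depends only on the restriction of that element to $\X$. Moreover, $z$ vanishes at every $h_j$. Therefore $1=\pair{\tilde f}{z}\le\norm{z}_*\norm{f}'$, and so $\norm{f}'>1/M$. By the first inequality in \eqref{eq:small}, $f$ is not a weak* cluster point of approximate solutions. Hence (C) fails again.
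\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Sets}]
In both parts, sufficiency follows from Theorem \ref{Thm:Conv} and Lemmas \ref{Lm:S} and \ref{Lm:L}. We prove necessity.

(a) If the Schur property fails, there is a weakly null sequence of unit vectors $x_n\in\B_*$. Take $x\in\B_*$ with $\norm{x}_*=1/3$, and let $R_n(f):=|\pair{f}{x+x_n}-1|$. This is a classical loss with one input per step. The limit is $R(f)=|\pair{f}{x}-1|$, so $r_0=3$. Since $\norm{x+x_n}_*\ge2/3$, the risk $R_n$ vanishes at an element of norm at most $3/2$. Equation \eqref{eq:compare} gives $\norm{f_n^\lambda}\le3/2$, so (C) fails.

(b) If $\F$ is not relatively compact, Lemma \ref{Lm:noncompact} gives $x_k\in\F$ and $h_k\in\B$ with $\norm{h_k}\le1/\delta$, $\pair{h_k}{x_k}=1$, and $\pair{h_k}{x_j}=0$ for $j<k$. Let $M:=2\norm{x_1}_*/\delta$. At step $n$, use the inputs $x_1,\ldots,x_n$ and the $2$-Lipschitz multi-loss function
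\[
\loss_n(t):=\min\Big\{|t_1-M|+\frac1n,\ \min_{k\le n}D_k(t)\Big\},\qquad
D_k(t):=|t_k-1|+\max_{j<k}|t_j|+\frac1k,
\]
where an empty maximum is zero. With $t_k=\pair{f}{x_k}$, Condition (I) holds for
\[
R(f)=\min\big\{|t_1-M|,\ \inf_kD_k(t)\big\}.
\]
We have $\inf_kD_k(t)>0$ for every $t$. Otherwise $t_{k_i}\to1$ and $\max_{j<k_i}|t_j|\to0$ for some $k_i\to\infty$, and the second limit forces $t=0$, contradicting the first. Thus $\Sol^0=\{f:\pair{f}{x_1}=M\}$ and $r_0=2/\delta$. On the other hand, $R_n(h_n)=1/n=\min_\B R_n$. Equation \eqref{eq:compare} gives $\norm{f_n^\lambda}\le1/\delta$, so (C) fails.
\end{proof}

\subsection{Proof of the Selection Theorem}

The sufficiency part uses the standard calibration of a penalty by Rademacher averages, as in \cite{vdG}. We need three inequalities from \cite[Lemma 6.3, Theorems 4.12 and 4.7]{LT}.
\begin{itemize}
\item \emph{Symmetrization.} For independent integrable processes $Z_k$ on a countable index set,
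$\EE\sup_t|\sum_k(Z_k(t)-\EE Z_k(t))|\le2\,\EE\sup_t|\sum_k\sigma_kZ_k(t)|$.
\item \emph{Contraction.} For bounded $T\subseteq\RR^N$ and $\kappa$-Lipschitz functions $\phi_k$ with $\phi_k(0)=0$,
$\EE\sup_{t\in T}|\sum_k\sigma_k\phi_k(t_k)|\le2\kappa\,\EE\sup_{t\in T}|\sum_k\sigma_kt_k|$.
\item \emph{Kahane's inequality.} There is an absolute constant $c$ such that $\EE\norm{S}^2\le c(\EE\norm{S})^2$ for every sum $S=\sum_k\sigma_kx_k$ in a Banach space.
\end{itemize}

\begin{proof}[\bf Proof of Theorem \ref{Thm:Noise}]
Assume (a), and put $G_n(f):=(R_n-\bar R_n)(f)-(R_n-\bar R_n)(0)$. This is a continuous function of the finitely many values $\pair{f}{\xi^*_{nk}}$, so its suprema over balls reduce to countable ones. Symmetrization and contraction, with $t_k=w_{nk}\pair{f}{\xi^*_{nk}}$, give
\[
\EE\sup_{rB_\B}|G_n|\le4\kappa r\rho_n.
\]
Let $W_n:=\sum_{j\ge0}2^{-q(j-1)}\sup_{2^jB_\B}|G_n|$. Then $|G_n(f)|\le W_n(1+\norm{f}^q)$ for all $f$. Since $q>1$, we have $\EE W_n=O(\rho_n)=o(\lambda_n)$. Hence there are numbers $\eta_n\to0$ such that the events $\Omega_n:=\{W_n\le\eta_n\lambda_n\}$ have probability tending to one.

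For each large $n$, let $f_n$ be any approximate solution at any outcome in $\Omega_n$. Comparison with $f^0$ gives
\[
\bar R_n(f_n)-\bar R_n(f^0)+\lambda_n\big(\norm{f_n}^q-r_0^q\big)\le\eta_n\lambda_n\big(2+\norm{f_n}^q+r_0^q\big).
\]
Since $\bar R_n(f_n)\ge\bar R_n(f^0)$, we obtain first $\limsup_n\norm{f_n}\le r_0$, and then $\bar R_n(f_n)-\bar R_n(f^0)\to0$. The functions $\bar R_n$ come from classical losses. By Theorem \ref{Thm:Unif}, $R(f_n)\to R(f^0)$, and by Lemma \ref{Lm:min}, $\norm{f_n}\to r_0$. The outcomes and minimizers were arbitrary, so both limits are uniform on $\Omega_n$. This proves (b).

Assume (b). Take $y_{nk}:=\sigma_k$ and $L_{nk}(y,t):=1-y\max\{-1,\min\{1,t\}\}$. Then $\bar R_n\equiv1$, so this is a noisy model with $f^0=0$. Thus $f_n:=f_n^{\lambda_n}$ tends to zero in norm, in probability.

Let $S_n:=\sum_kw_{nk}\sigma_k\xi^*_{nk}$. On $\varrho^{-1}B_\B$, we have $R_n(f)=1-\pair{f}{S_n}$. If $\norm{f_n}<1/\varrho$, then $f_n$ is a local, hence global, minimizer of the convex function $\lambda_n\norm{f}^q-\pair{f}{S_n}$. In that case
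\[
\norm{S_n}_*=q\lambda_n\norm{f_n}^{q-1}.
\]
Therefore $\norm{S_n}_*/\lambda_n\to0$ in probability. By the inequalities of Kahane and Paley--Zygmund, $\norm{S_n}_*\ge\rho_n/2$ with probability at least $1/(4c)$. This proves (a).
\end{proof}

\section{Examples of Regularized Learning}\label{sec:examples}

We first make (S) explicit for a standard kernel.

\begin{example}
Let $\B$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-|x-x'|^2)$ on $\RR^d$. Let $\xi^*_{nk}=\delta_{x_{nk}}$, and let $\mu_n$ be the measure with masses $w_{nk}$ at the points $x_{nk}$. The inputs are relatively compact only if the points are bounded. In contrast, (S) holds if and only if
\[
\beta(t):=\sup_n\sup_{|x|\ge t}\mu_n\big(B(x,1)\big)\to0\quad\text{as }t\to\infty.
\]
Thus any fraction of the sample may escape to infinity, provided that it spreads out.

Suppose that $\beta(t)\to0$, and consider weighted means with $|c_{nk}|\le M$. The terms with $|x_{nk}|<t$ sum to an element of a fixed compact set. For $0<s<t$, the sum of the other terms has squared norm at most
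\[
M^2\sup_{|x|\ge t}\int K(x,\cdot)\,\mathrm d\mu_n\le M^2\big(e^{-s^2}+N(s)\beta(t-s)\big),
\]
where $N(s)$ unit balls centered in $B(0,s)$ cover $B(0,s)$. Letting $t\to\infty$ and then $s\to\infty$ shows that these means form a totally bounded set. By Equation \eqref{eq:UI}, every sequence of weighted means is totally bounded, so (S) holds.

If $\beta(t)\not\to0$, there are $\delta>0$, strictly increasing $n_j$, and points $|a_j|\to\infty$ with $\mu_{n_j}(B(a_j,1))\ge\delta$. Take the coefficients to be $1$ on this ball and $0$ elsewhere. The resulting means are weakly null, because the elements of $\B$ vanish at infinity. Their norms are at least $e^{-2}\delta$, so (S) fails.

For uniform weights, $\rho_n$ is comparable to $N_n^{-1/2}$. Under (S), the admissible null sequences in Theorem \ref{Thm:Noise} are therefore exactly those with $\lambda_n\sqrt{N_n}\to\infty$.
\end{example}

In the next two examples, no condition on the sample points is needed.

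\begin{example}
Let $\Omega$ be a complete separable metric space, possibly of infinite dimension. Let $\B$ be the space of bounded Lipschitz functions on $\Omega$, whose predual space is the closed span of the point evaluations. By \cite[Theorem 3.1]{HSWZ}, a sequence of signed measures that is bounded in total variation and converges on every $f\in\B$ converges in the dual norm. Hence (S) holds for arbitrary sample points and weights. For classical losses, Condition (I) alone gives all conclusions of Theorem \ref{Thm:Conv}.
\end{example}

\begin{example}
Let $\B=W^{\nu,\infty}(\RR^d)$ and $\F:=\{\delta_x\circ\partial^\alpha:x\in\RR^d,\ |\alpha|<\nu\}\subseteq\B_*$. We verify the property in Lemma \ref{Lm:S} (b) for $\F$ by the classical gliding hump argument.

Suppose that $(z_n)$ is weakly null in the absolutely convex hull of $\F$, and that $\pair{f_n}{z_n}>\delta>0$ with $f_n\in B_\B$. Let $\chi$ be smooth, equal to $1$ on $B(0,1)$, and supported in $B(0,2)$. Put $\chi_t:=\chi(\cdot/t)$ for $t\ge1$. For fixed $t$, the functionals $f\mapsto\pair{\chi_tf}{z_n}$ are weakly null. By Leibniz's rule and the continuity of $x\mapsto\delta_x\circ\partial^\alpha$, they lie in a compact set. Hence they are norm null.

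Given compactly supported $g_i$ and indices $n_i$ for $i<j$, choose $t\ge1$ such that the supports of these $g_i$ and $z_{n_i}$ lie in the open ball of radius $t$. Choose a larger index $n_j$ with
\[
|\pair{\chi_tf_{n_j}}{z_{n_j}}|+\sum_{i<j}|\pair{g_i}{z_{n_j}}|<\delta/2.
\]
Then choose $t'>2t$ such that the support of $z_{n_j}$ lies in the open ball of radius $t'$, and let $g_j:=(\chi_{t'}-\chi_t)f_{n_j}$. The $g_j$ are bounded in $\B$ and have disjoint, locally finite supports. Thus $g:=\sum_jg_j\in\B$, and $\pair{g}{z_{n_j}}>\delta/2$ for all $j$, a contradiction.

Consider now least-squares collocation for a linear differential equation of order less than $\nu$, with bounded coefficients and bounded right-hand side. Its inputs lie in a multiple of the absolutely convex hull of $\F$, and its losses are classical. Hence Theorem \ref{Thm:Conv} applies under (I), for arbitrary collocation points in $\RR^d$.
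\end{example}

\section{Final Remark}

Under Condition (L), the question whether pointwise convergence of the risks suffices for regularized learning reduces to a linear question about the weighted means of the inputs. If $\B_*$ contains no copy of $\ell_1$, Rosenthal's $\ell_1$ theorem shows that (S) amounts to relative compactness of every sequence of weighted means. In such spaces, compactness is needed only after averaging. If $\B_*$ has the Schur property, it is not needed at all.

Two limitations remain. First, Theorem \ref{Thm:Unif} gives no rate in $n$, and Remark \ref{Rm:veto} shows that a data-driven parameter choice requires further structure, such as that in Theorem \ref{Thm:Noise}. Second, the counterexample in Theorem \ref{Thm:Sets} (b) is nonconvex. We do not know whether (L) can be omitted for convex multi-loss functions whenever the predual space has the Schur property.

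\end{document}
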